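# Short proofs of universality and of Gaussian projections for two layer networks on binary vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Freund and Haussler showed that their influence combination model, now called the restricted Boltzmann machine, can approximate every distribution on binary vectors. In the first part of this paper we write the approximating model in closed form and verify it with one inequality. We also give a short proof that $2^{n+2}/(n+2)$ hidden units suffice for $n\ge 7$ input bits. This removes a logarithmic factor from the best bound known to us and is optimal up to a factor of four. In the second part we prove the one numbered theorem of their report, which says that random projections of Bernoulli product samples are almost surely asymptotically normal. The proof uses neither the Diaconis–Freedman theorem nor U-statistics.

## 1. Introduction

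Imagine that we hold a table of probabilities, one for each vector in $\{\pm1\}^n$, and want a network with one hidden layer that generates vectors with nearly these probabilities. Freund and Haussler [FH94, Section 2.5] showed that the *combination model*, a version of Smolensky's Harmonium [Smo86], can always do this with $2^n$ hidden units. We regard this universality theorem as the main result of their report.

Later proofs were aimed mostly at saving hidden units. Le Roux and Bengio [LB08] used $s+1$ units for a distribution supported on $s$ points, and Clark [Cla18] used $s$. For arbitrary distributions, Montúfar and Ay [MA11] obtained $2^{n-1}-1$ units, and Montúfar and Rauh [MR17] obtained $O(2^n\log n/n)$.¹ A survey is given in [Mon18].

We first prove the theorem in its original form, with an explicit error bound. The weights are read directly from the table, and there is no induction, no iterated limit and no special treatment of zero probabilities. Earlier proofs of this form are already short and contain our ingredients, so the saving is modest. The saving is much larger for the strongest form of the theorem, the one in [MR17]. There we replace a degree-by-degree construction by two hidden units for each word of a Hamming code, and obtain a better bound.

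The report [FH94] also contains a limit theorem, Theorem A.0.1, which supports its use of projection pursuit on binary data. The proof given there fixes the sample and verifies the hypotheses of a theorem of Diaconis and Freedman [DF84]. We fix the direction instead. The projected examples are then independent, and one elementary moment estimate gives convergence with probability one.

Section 2 treats universality and Section 3 treats projections. The three proofs are independent of each other and use no result from the papers just mentioned.

¹ These later papers allow biases on the input units. We use the model of [FH94], which has none, so our upper bounds hold in both settings.

## 2. The combination model

### 2.1 Notation

Vectors $x,v,c$ lie in the cube $\{\pm1\}^n$, and $v\cdot x$ is their dot product. For distributions $p$ and $P$ on the cube we write
$$D(p\|P)=\sum_{x:\,p(x)>0}p(x)\ln\frac{p(x)}{P(x)},\qquad \|p-P\|_{TV}=\sum_x\max\{p(x)-P(x),0\}.$$
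The notation $A\sim B$ means that $A/B\to1$.

### 2.2 The model

A combination model with $m$ hidden units has weight vectors $\omega^{(i)}\in\mathbb R^n$ and biases $\theta^{(i)}\in\mathbb R$. It gives the state $(x,h)\in\{\pm1\}^n\times\{0,1\}^m$ a probability proportional to $\exp\sum_i h_i(\omega^{(i)}\cdot x+\theta^{(i)})$. Summing over each $h_i$, we find that the distribution of $x$ is
$$P(x)=\frac{F(x)}{Z},\qquad F(x)=\prod_{i=1}^m\left(1+e^{\omega^{(i)}\cdot x+\theta^{(i)}}\right),\qquad Z=\sum_xF(x).\tag{2.1}$$
Thus choosing a hidden unit means choosing an affine function of $x$. Our task is to make $F$ nearly proportional to a given distribution.

### 2.3 Universality of the model

The expression $v\cdot x-n+1$ equals $1$ when $x=v$ and is at most $-1$ otherwise. A single large number $t$, raised to this power, therefore amplifies a unit at its own vertex and suppresses it at all the others.

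**Theorem 2.3.1:** *Let $p$ be any distribution on $\{\pm1\}^n$ and let $0<\epsilon\le1$. There is a combination model $P$, with one hidden unit for each point in the support of $p$, such that*
$$P(x)\ge e^{-\epsilon}p(x)\quad\text{for all }x.$$
*In particular, $D(p\|P)\le\epsilon$ and $\|p-P\|_{TV}\le1-e^{-\epsilon}\le\epsilon$.*

**Proof:** Put $t=(2^n+1)/\epsilon$. Give each $v$ in the support a unit with weight vector $(\ln t)\,v$ and bias $\ln p(v)-(n-1)\ln t$. Then
$$F(x)=\prod_{v\in\{\pm1\}^n}\left(1+p(v)\,t^{\,v\cdot x-n+1}\right),$$
since the factors with $p(v)=0$ equal $1$. The factor with $v=x$ is $1+tp(x)$. Every other factor lies between $1$ and $1+p(v)/t\le e^{p(v)/t}$. Hence
$$t\,p(x)\;\le\;F(x)\;\le\;\bigl(1+t\,p(x)\bigr)\,e^{1/t}.\tag{2.2}$$
Summing the upper bound gives $Z\le(2^n+t)e^{1/t}\le te^{\epsilon}$. The lower bound now gives $P(x)\ge e^{-\epsilon}p(x)$. ∎

### 2.4 Universality with few hidden units

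Theorem 2.3.1 contains the whole universality claim of [FH94]. We now turn to the stronger form that counts units. Each unit has $n+1$ parameters, so it should be able to set the probabilities of a vertex and of its neighbors together. The obstacle is that a unit confined to such a ball favors the center by a large factor. We cancel this factor with a second unit of slightly larger radius.

**Theorem 2.4.1:** *For $n\ge7$, every distribution on $\{\pm1\}^n$ is a limit of combination models with at most $2^{n+2}/(n+2)$ hidden units.*

**Proof:** Strictly positive distributions are dense, so we may assume that the target $p$ is strictly positive. Let $r=\lfloor\log_2(n+1)\rfloor$, $k=2^r-1$ and $q=(k-1)/2$. Note that $q\ge3$.

Label the first $k$ coordinates by the nonzero elements of $\mathbb F_2^r$. Let $s(x)$ be the sum of the labels of those coordinates $j\le k$ with $x_j=-1$, and let $C=\{x:s(x)=0\}$. Then $|C|=2^{n-r}$. Define the distance
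$$d(x,c)=\sum_{j\le k}\frac{1-x_jc_j}{2}+3\sum_{j>k}\frac{1-x_jc_j}{2},$$
which is integer valued and affine in $x$. A nonzero $s(x)$ equals exactly one label, and it is the sum of exactly $q$ unordered pairs of distinct labels. Zero is neither a label nor such a sum. So the numbers of points of $C$ at distances $0,1,2$ from $x$ are
$$(1,0,0)\ \text{ if }x\in C,\qquad(0,1,q)\ \text{ if }x\notin C.\tag{2.3}$$

In particular, the balls of radius $1$ about the points $c\in C$ partition the cube. Each consists of $c$ and $k$ of its neighbors, and these points are affinely independent. Choose an affine function $\ell_c$ that equals $\ln p$ on this ball. Put $\alpha=2+2/q$, so that $2<\alpha<3$, and consider the model
$$F(x)=\prod_{c\in C}\left(1+e^{\ell_c(x)+T(3/2-d(x,c))}\right)\left(1+e^{T(\alpha-d(x,c))}\right).$$

As $T\to\infty$, a factor $1+e^{b+Tu}$ tends to $1$ if $u<0$ and is asymptotic to $e^{b+Tu}$ if $u>0$. The case $u=0$ does not occur. By (2.3), $F(x)\sim p(x)e^{TH(x)}$, where
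$$H(x)=\begin{cases}\tfrac32+\alpha,&x\in C,\\[2pt] \tfrac12+(\alpha-1)+q(\alpha-2),&x\notin C.\end{cases}$$
The two values are equal because $q(\alpha-2)=2$. The factor $e^{TH}$ therefore cancels on normalizing, and $P\to p$. Finally, $2^{r+1}\ge n+2$, so the number of units is $2|C|\le2^{n+2}/(n+2)$. ∎

This bound is within a factor of four of the truth, by the usual dimension count. Formula (2.1) is rational in the exponentials of its $m(n+1)$ parameters. The set of models is therefore semialgebraic, and both it and its closure have dimension at most $m(n+1)$. Universality forces $m\ge(2^n-1)/(n+1)$.

### 2.5 Comparison with earlier proofs

The idea of devoting one sharply tuned unit to each vertex is due to Freund and Haussler. They solve for a unit that raises one vertex by a prescribed ratio above a uniform background, and then multiply $2^n$ such factors. A complete version of that argument must make the target positive, rescale it to lie above the background, and control the interference between units. The proofs in [LB08] and [MA11] add units one at a time, with a limit and a renormalization at each step.

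The closest predecessor of Theorem 2.3.1 is Clark's construction [Cla18], which already removes the background by letting the peaks dominate it. Its factors are a constant plus a multiple of an exact indicator function. Finite real weights cannot produce such factors when $n\ge2$, so a second approximation is needed to reach the model (2.1). The detector $v\cdot x-n+1$ is also familiar: it appears in Smirnov's account [Smi26] of the belief networks of Sutskever and Hinton [SH08]. Our observation is that this detector performs both approximations at once. The interference is then bounded by $\sum_vp(v)/t=1/t$, which leaves only (2.2) to check.

The proof in [MR17] expands $\ln p$ as a polynomial and determines which groups of coefficients a single unit can control. It covers the monomials by such groups and works down from the top degree, because each unit disturbs the lower coefficients. Theorem 2.4.1 needs none of these steps. Interpolation on the balls of a Hamming code comes from Cueto, Morton and Sturmfels [CMS10], who used it to compute the dimension of the model. Related star-shaped sets are used in [MAG15] and [MR17], and the piecewise linear behavior of large-weight units is exploited in [CMS10] and [MCPZ13]. We have not seen the cancellation by a second radius elsewhere.

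## 3. Projections of Bernoulli product distributions

### 3.1 The setting

Given the hidden state, the input bits of a combination model are independent. The model is thus a mixture of Bernoulli product distributions. Theorem A.0.1 of [FH94] describes the projections of one such distribution whose mean is chosen at random.

Fix a distribution $\bar P$ on $[-1,1]$. For each $n$ perform the following experiment.

1. Draw the components of $\mu=(\mu_1,\dots,\mu_n)$ independently from $\bar P$.
2. Given $\mu$, draw independent examples $x^{(1)},\dots,x^{(n)}\in\{\pm1\}^n$, each with independent components and mean $\mu$.
3. Independently, draw $w$ uniformly from the unit sphere in $\mathbb R^n$, and put $Y_k=w\cdot(x^{(k)}-\mu)$.

Let $\nu_n$ give mass $1/n$ to each of $Y_1,\dots,Y_n$. The experiments for different $n$ are defined on one probability space and may depend on each other in any way. We suppress the index $n$ where possible.

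**Theorem 3.1.1:** *With probability one, $\nu_n$ converges weakly² to $\mathcal N(0,\sigma^2)$, where $\sigma^2=1-\int u^2\,d\bar P(u)$. The case $\sigma=0$, a point mass at zero, is included.*

² We use the standard meaning, as in [DF84]: the distribution functions converge at every continuity point of the limit. A footnote in [FH94] speaks of convergence on all measurable sets. That cannot hold when $\sigma>0$, because the countable set of all projected points has mass one under every $\nu_n$.

### 3.2 Proof of the theorem

We use Lévy's continuity theorem [Dur19]: if characteristic functions converge pointwise to the characteristic function of a distribution, then the corresponding distributions converge weakly to it. We also use Cantelli's classical fourth moment argument, in the following form.

**Lemma 3.2.1:** *For each $n$, let $U_1,\dots,U_n$ be random variables which, conditionally on some $\sigma$-field that may depend on $n$, are independent with mean zero and fourth moments at most a fixed constant $K$. Then $\frac1n\sum_kU_k\to0$ with probability one.*

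**Proof:** In the expansion of $(\sum_kU_k)^4$, only the terms $U_k^4$ and $U_k^2U_l^2$ can have nonzero expectation. There are at most $3n^2$ of them, and each has expectation at most $K$. Hence $\sum_n(\frac1n\sum_kU_k)^4$ has expectation at most $\sum_n3K/n^2<\infty$. The series is finite with probability one, so its terms tend to zero. ∎

**Proof of Theorem 3.1.1:** Write $w=g/\|g\|_2$, where $g$ is a standard Gaussian vector independent of $\mu$. (Such a $g$ is obtained by giving $w$ an independent random length.) Apply the lemma, without conditioning, to the centered versions of $g_j^2$, of $g_j^2(1-\mu_j^2)$ and of $|g_j|^3$. With probability one their averages tend to $1$, $\sigma^2$ and $E|g_1|^3$, and therefore
$$s_n^2:=\sum_jw_j^2(1-\mu_j^2)\to\sigma^2,\qquad\rho_n:=\sum_j|w_j|^3=\frac1{\sqrt n}\,\frac{\frac1n\sum_j|g_j|^3}{(\frac1n\sum_jg_j^2)^{3/2}}\to0.\tag{3.1}$$

Now condition on $(\mu,w)$. The $Y_k$ become independent, with a common distribution function $G_n$ and characteristic function $\varphi_n$. The centered bit $x^{(1)}_j-\mu_j$ and a normal variable $\mathcal N(0,1-\mu_j^2)$ have the same mean and variance, and both have third absolute moment at most $2$. By Taylor's formula, their characteristic functions at any $u$ differ by at most $|u|^3$. For complex numbers of modulus at most one we have $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$. Taking $u=\tau w_j$ gives
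$$\left|\varphi_n(\tau)-e^{-s_n^2\tau^2/2}\right|\le|\tau|^3\rho_n\qquad\text{for all real }\tau.\tag{3.2}$$
Let $G$ be the distribution function of $\mathcal N(0,\sigma^2)$. Whenever (3.1) holds, Lévy's theorem gives $G_n(y)\to G(y)$ for every $y\ne0$.

Finally, fix a rational $y\neq0$. Apply the lemma, conditionally on $(\mu,w)$, to $U_k=\mathbf 1\{Y_k\le y\}-G_n(y)$, with $K=1$. It gives $\nu_n((-\infty,y])-G_n(y)\to0$ with probability one. Thus, with probability one, $\nu_n((-\infty,y])\to G(y)$ for all nonzero rationals $y$ simultaneously. By monotonicity the same holds at every continuity point of $G$. ∎

### 3.3 Comparison with earlier proofs

The proof in [FH94] shows that most examples have nearly the same length and that most pairs are nearly orthogonal. The pairs are dependent, which calls for a variance bound for U-statistics. The Gaussian limit itself is then imported from [DF84]. All of these steps are statements about convergence in probability, so a further argument is needed to reach the stated conclusion "with probability one."

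Dümbgen and Del Conte-Zerial [DZ13] give a short proof of the general Diaconis–Freedman theorem, again in probability. Meckes [Mec09] obtains exponential tail bounds by Stein's method and concentration on the sphere. To apply her bounds here one must also control the largest eigenvalue of the sample second moment matrix.

These general results cover data with dependent coordinates, and our proof is shorter because it does not. Its tools are classical. Estimate (3.2) is Lyapunov's proof of the central limit theorem. Data with independent coordinates are already considered in [DF84] and [DZ13], and the latter also conditions on the direction. Used in the order above, these tools give the full almost sure statement without any estimate on the geometry of the sample.
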